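\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal F_{NN}}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\SubOpt}{\mathrm{SubOpt}}

\title{A Short Proof of the Sample Complexity of Offline Reinforcement Learning with Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen-Tang's thesis gives a sample complexity of $\tilde O(\epsilon^{-2-2d/\alpha})$ for least-squares value iteration with deep ReLU networks, when Bellman backups have Besov smoothness $\alpha$ in dimension $d$ and one dataset is reused in every iteration. We give a short proof. Its probabilistic part is one exponential moment and a union bound. Its approximation part discards all spline coefficients below one threshold. The only theorem we import is the classical B-spline description of Besov spaces. The proof covers the architecture of the thesis and, for a different network size, gives $\tilde O(\epsilon^{-2-d/\alpha})$. We also show that the printed statement needs two small corrections.
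\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a fixed set of transitions is used either to estimate the value of a given policy (off-policy evaluation, OPE) or to find a good policy (off-policy learning, OPL). Least-squares value iteration (LSVI) does both by repeated regression. The result that \citet{thesis} presents as the Main Result, Theorem 5.4.1, bounds the error of LSVI with deep ReLU networks; a journal version is \citet{tmlr}. We refer to the former as \emph{the thesis}.

The proof in the thesis uses local Rademacher complexities, chaining, an iterated localization, a ratio-type deviation inequality and the bracketing entropy of Besov balls. It also quotes the network approximation theorem of \citet{suzuki}. We use none of these. Our contributions are the following.
\begin{itemize}
\item We bound the Bellman residuals of all iterations using only $e^{-z}\le 1-z+z^2$ and Markov's inequality. A candidate network is compared directly with a good network, so a single tail is needed and no separate bias term has to be concentrated.
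\item We prove the required approximation bound, rather than quote it, by using the same coefficient threshold at every scale. This loses a logarithm, which the theorem can absorb.
\item With no extra work we reach the exponent $2+d/\alpha$ of ordinary nonparametric regression. The larger exponent in the thesis is therefore not a cost of reusing data.
\end{itemize}
The two corrections concern the OPE output and the OPL bound at small discount factors. Remark~\ref{rem:fix} shows that the statement is false without them.

\section{Related Work}

Error propagation under concentration coefficients is due to Munos; see \citet{ms}. \citet{fan} analyze ReLU networks with fresh data in each iteration, and \citet{ji} study OPE with convolutional networks on manifolds.

The closest argument to ours is that of \citet{cj}, for finite function classes. They handle data reuse by a union bound over pairs of functions, and they propagate errors by a recursion over realizable distributions. We take both ideas from them. The pair argument extends to infinite classes by covering \citep{lr}, and \citet{hck} already call it classical. The shortest route to the theorem that we know from existing work combines this argument with the approximation and covering bounds of \citet{suzuki}. That combination would also give the improved exponent.

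We shorten both halves of that route. Its statistical half applies Bernstein's inequality to the fitted function and again, in the other direction, to the best approximant, and then solves quadratic inequalities. Its approximation half keeps all coarse spline coefficients and distributes a level-dependent budget of terms between two cutoff scales. Steps 2 and 3 below replace these arguments.

The devices we use are known in other settings. Exponential moments of the excess loss are standard in statistical estimation \citep{zhang}, and thresholding is standard in wavelet approximation \citep{devore}. The squaring network is from \citet{yarotsky}. Its use for B-splines follows \citet{suzuki}, and the counting of sparse networks follows \citet{sh} and \citet{suzuki}.

\section{Preliminaries}

We keep the setting of the thesis. A Markov decision process has state-action space $\mathcal X=\mathcal S\times\mathcal A\subseteq[0,1]^d$, initial distribution $\rho$, transition kernel $P$, rewards in $[0,1]$ with mean $r(s,a)$, and discount $\gamma\in[0,1)$. As in the thesis, the action-value functions $Q^\pi$ and $Q^*$ take values in $[0,1]$. Write $\rho^\pi(ds,da)=\rho(ds)\pi(da|s)$ and
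\[
(P^\pi f)(s,a)=\int f(s',a')\,\pi(da'|s')P(ds'|s,a),\qquad T^\pi f=r+\gamma P^\pi f .
\]
The optimality operator is $T^*f=T^{\pi_f}f$, where $\pi_f$ is greedy for $f$. Thus $T^\pi Q^\pi=Q^\pi$ and $T^*Q^*=Q^*$.

The data are $n$ independent transitions $(x_i,r_i,s_i')$, with $x_i=(s_i,a_i)$ drawn from a distribution $\mu$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

\noindent\textbf{For OPE}, put $T=T^\pi$, $V^\pi=\int Q^\pi d\rho^\pi$ and $\SubOpt(\hat V;\pi)=|\hat V-V^\pi|$.

\noindent\textbf{For OPL}, put $T=T^*$, $V^*(s)=\max_aQ^*(s,a)$ and $\SubOpt(\hat\pi)=\E_{s\sim\rho}[V^*(s)-Q^*(s,\hat\pi(s))]$.

\subsection{Deep ReLU Networks as Function Approximation}

Let $\sigma(t)=\max\{t,0\}$. A network of height $L$ and width $m$ is a map $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$, where the $A_l$ are affine and the hidden layers have dimension $m$. Its parameters are the entries of the matrices and offsets. The class $\F$ consists of all such networks that have at most $S$ nonzero parameters, each of magnitude at most $B$, and that are bounded by $1$ in absolute value on $\mathcal X$.

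Since $t=\sigma(t)-\sigma(-t)$, a real number can be carried through a layer with $O(1)$ parameters. We use this to compose networks and to equalize their heights.

\subsection{Regularity}

\begin{defn}[\textit{Besov ball}]
Let $1\le p,q\le\infty$ and $\alpha>0$. For $h\in L^p([0,1]^d)$, let $\omega(h,t)$ be the supremum of the $L^p$ norms of its differences of order $\lfloor\alpha\rfloor+1$ with step length at most $t$, each taken where it is defined. Set
\[
\|h\|_{B^\alpha_{p,q}}=\|h\|_p+\|t^{-\alpha}\omega(h,t)\|_{L^q(dt/t)},\qquad
\bar B^\alpha_{p,q}=\{h:\|h\|_{B^\alpha_{p,q}}\le1,\ \|h\|_\infty\le1\}.
\]
\end{defn}
We always have $\alpha>d/p$, and we identify $h$ with its continuous representative. A Besov function on $\mathcal X$ is the restriction of one on the cube.

Call $\nu$ \emph{realizable} if it is the law of $(s_t,a_t)$, for some $t\ge0$, under some policy started from $\rho$. As usual, the policy may depend on time. Remark~\ref{rem:stat} treats the reading in which it may not.

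\begin{assumption}[\textit{Concentration coefficient}]\label{a:conc}
For some $\kappa_\mu<\infty$, every realizable $\nu$ satisfies $\nu\le\kappa_\mu\mu$.
\end{assumption}

\begin{assumption}[\textit{Besov dynamic closure}]\label{a:besov}
For some $p,q\in[1,\infty]$ and $\alpha>d/\min\{p,2\}$, we have $T^\pi f\in\bar B^\alpha_{p,q}$ for every $f\in\F$ and every policy $\pi$.
\end{assumption}

Taking $\pi=\pi_f$ gives $T^*f\in\bar B^\alpha_{p,q}$ as well. Applied to constant policies, Assumption~\ref{a:conc} forces $|\mathcal A|\le\kappa_\mu$ \citep[cf.][]{hck}, so measurable greedy policies exist. For OPE we need the two assumptions only for the target policy, and $\mathcal A$ may then be infinite.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,d,p,q$ and on the constants chosen in the architecture below.

\section{Algorithm and Main Result}

\subsection{Algorithm}

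For $g\in\F$, define the labels and the empirical loss by
\[
y_i^g=\begin{cases}r_i+\gamma\int g(s_i',a)\,\pi(da|s_i')&\text{for OPE},\\ r_i+\gamma\max_a g(s_i',a)&\text{for OPL},\end{cases}
\qquad
\Ln(f,g)=\frac1n\sum_{i=1}^n\big(f(x_i)-y_i^g\big)^2 .
\]
LSVI starts from any $Q_0\in\F$ and lets $Q_{k+1}$ be a minimizer of $\Ln(\cdot,Q_k)$ over $\F$. After $K$ iterations it returns $V_K=\int Q_K\,d\rho^\pi$ for OPE, and a policy $\pi_K$ greedy for $Q_K$ for OPL.

\subsection{Data-dependent Structure}

For a fixed $g$ we have $\E[y_i^g\mid x_i]=Tg(x_i)$. This can fail for $g=Q_k$, which was computed from the same sample. We therefore bound the regression error for all $g\in\F$ at once. The labels are indexed by a network, so only networks have to be counted. Smoothness enters only through the approximation error.

\subsection{Main Result}

The architecture of the thesis is
\begin{equation}\label{eq:arch}
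L\asymp\log N,\qquad m\asymp N\log N,\qquad S\asymp N,\qquad B\asymp N^{1/d+2\iota/(\alpha-\iota)},
\end{equation}
where $\iota=d\,(p^{-1}-(1+\lfloor\alpha\rfloor)^{-1})_+<\alpha$. We take $L\ge c_0\log N$ for a suitable $c_0=c_0(\alpha,d,p,q)$. The other constants in \eqref{eq:arch} are arbitrary. Put $\beta=\big(2+\frac{d^2}{\alpha(\alpha+d)}\big)^{-1}$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:conc} and~\ref{a:besov} hold for the architecture \eqref{eq:arch}, and let $\epsilon>0$, $\delta\in(0,1]$ and $n\ge3$. Suppose that one of the following holds, with a sufficiently large constant in $\gtrsim$:
\begin{enumerate}
\item[(a)] $N\asymp n^{(\beta+1/2)d/(2\alpha+d)}$ and $n\gtrsim\epsilon^{-2-2d/\alpha}+\epsilon^{-2}\log(1/\delta)$;
\item[(b)] $N\asymp n^{d/(2\alpha+d)}\log n$ and $n\gtrsim\epsilon^{-2-d/\alpha}\log^6n+\epsilon^{-2}\log(1/\delta)$.
\end{enumerate}
Then, with probability at least $1-\delta$, for all $K\ge1$,
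\begin{equation}\label{eq:main}
\begin{cases}
\SubOpt(V_K;\pi)\le\dfrac{\sqrt{\kappa_\mu}}{1-\gamma}\,\epsilon+2\gamma^K&\text{for OPE},\\[2ex]
\SubOpt(\pi_K)\le\dfrac{2\sqrt{\kappa_\mu}}{1-\gamma}\,\epsilon+4\gamma^K&\text{for OPL}.
\end{cases}
\end{equation}
\end{thm}

Case (a) has the network size of the thesis, and it gives the bounds in their original form.

\begin{cor}[\textit{Theorem 5.4.1 of the thesis}]\label{cor:thesis}
Take $N$ as in (a), and let $n\gtrsim\epsilon^{-2-2d/\alpha}\log^6n+\epsilon^{-2}(\log(1/\delta)+\log\log n)$. Under the same assumptions, with probability at least $1-\delta$,
\[
\SubOpt(V_K;\pi)\le\frac{\sqrt{\kappa_\mu}}{1-\gamma}\epsilon+\frac{\gamma^{K/2}}{(1-\gamma)^{1/2}},\qquad
\SubOpt(\pi_K)\le\frac{4\gamma\sqrt{\kappa_\mu}}{(1-\gamma)^2}\epsilon+\frac{4\gamma^{1+K/2}}{(1-\gamma)^{3/2}}
\]
for OPE and OPL respectively. The OPE bound holds for all $\gamma$ and all $K\ge1$. The OPL bound holds for $\gamma\ge1/3$ and all $K\ge1$. It also holds for $0<\gamma<1/3$ and $K\ge2$, with the constant in $\gtrsim$ then depending on $\gamma$.
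\end{cor}

\begin{rem}[Corrections to the printed statement]\label{rem:fix}
\emph{(i) The OPE output.} The pseudo-code in the thesis returns $(\int Q_K^2\,d\rho^\pi)^{1/2}$, while its proof analyzes the mean, as we do. The root mean square is inconsistent, because $(\int (Q^\pi)^2d\rho^\pi)^{1/2}>V^\pi$ unless $Q^\pi$ is $\rho^\pi$-a.s.\ constant.

\emph{(ii) OPL at small discounts.} The thesis places no condition on $\gamma$, but one is needed. As $\gamma\to0$ with $n$ fixed, its bound tends to $0$. This would identify the better of two arbitrarily close Bernoulli arms from $n$ samples. So the constant must depend on $\gamma$.

For $K=1$ and small $\gamma$, no constant works. Take $\mathcal S=\mathcal A=\{0,1\}$, uniform $\rho$ and $\mu$, the transition $s'=a$, the deterministic reward $r=s/2+\gamma(1-a)/4$, and $\gamma=10^{-3}$. Every backup extends to an affine function bounded by $1$ on the square, so the assumptions hold with $\kappa_\mu=4$, $p=q=\infty$ and $\alpha=3/2$. If $Q_0=0$, then $Q_1=r$ once all four pairs have been sampled, and $\pi_1$ plays $0$. Since $V^*(1)-V^*(0)=1/2$, we get $\SubOpt(\pi_1)=\gamma/4>4\gamma^{3/2}(1-\gamma)^{-3/2}$. This violates the printed bound for small $\epsilon$. For $K=1$ and $\gamma<1/3$ we therefore claim only \eqref{eq:main}, which has no exceptions.
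\end{rem}

Table~\ref{tab} compares the ingredients of the proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{l|p{4.1cm}|p{4.1cm}|p{3.2cm}}
&\textbf{The thesis}&\textbf{Chen--Jiang with Suzuki}&\textbf{This paper}\\\hline\hline
Propagation&two-sided operator expansions, a resolvent&recursion over realizable distributions&the same, as one contraction\\\hline
Deviation&ratio inequality, local Rademacher complexities, chaining, localization&Bernstein for each tail, quadratic inequalities&one exponential moment\\\hline
Covering&networks and Besov ball&networks&networks\\\hline
Approximation&quoted from Suzuki&level-dependent budgets&one threshold
\end{tabular}
\caption{What each proof uses.}\label{tab}
\end{table}

\section{Conclusion}

The guarantee for LSVI under Besov dynamic closure follows from a contraction, an exponential moment and a thresholded spline expansion. In this proof, reusing the data only replaces a count of networks by a count of pairs of networks. That doubles the logarithm of the count and leaves the rate unchanged.

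\section{Proofs}

Step 1 reduces the theorem to a bound on Bellman residuals. Step 2 bounds the residuals by an approximation error and a count of networks. Step 3 bounds the approximation error, and Step 4 substitutes the network size. Three standard facts are collected at the end, and the two that concern networks are proved there.

\subsubsection*{Step 1: A contraction}

\begin{lem}\label{lem:prop}
Under Assumption~\ref{a:conc}, if $\|Q_{k+1}-TQ_k\|_\mu\le\epsilon$ for all $k$, then \eqref{eq:main} holds for all $K$.
\end{lem}

\begin{proof}
Let $\|h\|_*=\sup_\nu\int|h|\,d\nu$, the supremum being over realizable $\nu$. By Cauchy--Schwarz, $\|h\|_*\le\sqrt{\kappa_\mu}\|h\|_\mu$. For bounded $f,g$ there is a policy $\pi'$ such that, pointwise,
\begin{equation}\label{eq:point}
|Tf-Tg|\le\gamma P^{\pi'}|f-g| .
\end{equation}
For OPE take $\pi'=\pi$. For OPL take, in each state, the greedy action of whichever of $f,g$ has the larger maximum there. If $\nu$ is realizable then so is $\nu P^{\pi'}$, and hence $\|Tf-Tg\|_*\le\gamma\|f-g\|_*$.

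Let $Q$ be the fixed point of $T$. Then $\|Q_{k+1}-Q\|_*\le\sqrt{\kappa_\mu}\epsilon+\gamma\|Q_k-Q\|_*$ and $\|Q_0-Q\|_*\le2$, so
\[
\|Q_K-Q\|_*\le\frac{\sqrt{\kappa_\mu}}{1-\gamma}\epsilon+2\gamma^K .
\]
For OPE, the left side is at least $|V_K-V^\pi|$. For OPL, let $\pi^*$ be greedy for $Q^*$. Since $\pi_K$ is greedy for $Q_K$,
\begin{equation}\label{eq:greedy}
V^*(s)-Q^*(s,\pi_K(s))\le|Q_K-Q^*|(s,\pi^*(s))+|Q_K-Q^*|(s,\pi_K(s)).
\end{equation}
Integrating against $\rho$ gives $\SubOpt(\pi_K)\le2\|Q_K-Q^*\|_*$.
\end{proof}

\subsubsection*{Step 2: An exponential moment}

\begin{lem}\label{lem:dev}
Let $\G\subseteq\F$ be a fixed finite $1/n$-net of $\F$ in the supremum norm. Suppose that each $g\in\G$ has some $g^+\in\F$ with $\|g^+-Tg\|_\mu\le\Delta$. Then, with probability at least $1-\delta$, for all $k$,
\[
\|Q_{k+1}-TQ_k\|_\mu^2\le3\Delta^2+\frac{288\log(|\G|^2/\delta)+48}{n}.
\]
\end{lem}

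\begin{proof}
Fix $f,g\in\G$. Put $u=\|f-Tg\|_\mu$, $v=\|g^+-Tg\|_\mu$ and
\[
Z_i=(f(x_i)-y_i^g)^2-(g^+(x_i)-y_i^g)^2 .
\]
Since $\E[y_i^g\mid x_i]=Tg(x_i)$, we have $\E Z_i=u^2-v^2$. The two residuals lie in $[-3,3]$, where squaring is $6$-Lipschitz. So $|Z_i|\le9$ and $\E Z_i^2\le36\|f-g^+\|_\mu^2\le72(u^2+v^2)$. As $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\E e^{-Z_i/144}\le1-\frac{u^2-v^2}{144}+\frac{u^2+v^2}{288}\le\exp\Big(\frac{3\Delta^2-u^2}{288}\Big).
\]
Multiply over $i$, apply Markov's inequality, and take a union bound over the pairs. With probability at least $1-\delta$, every pair satisfies $u^2\le3\Delta^2+\frac2n\sum_iZ_i+\frac{288}n\log(|\G|^2/\delta)$. Since $g^+\in\F$, this implies
\begin{equation}\label{eq:unif}
\|f-Tg\|_\mu^2\le3\Delta^2+2\Big(\Ln(f,g)-\min_{h\in\F}\Ln(h,g)\Big)+\frac{288\log(|\G|^2/\delta)}n .
\end{equation}
Moving $g$ by at most $1/n$ in the supremum norm moves $Tg$ and each $y_i^g$ by at most $1/n$. So moving both $f$ and $g$ by at most $1/n$ changes $\|f-Tg\|_\mu^2$, $\Ln(f,g)$ and the minimum by at most $12/n$, $12/n$ and $6/n$. Hence \eqref{eq:unif} holds for all $f,g\in\F$ after adding $48/n$ to its right side. At $(f,g)=(Q_{k+1},Q_k)$ the bracket vanishes.
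\end{proof}

\subsubsection*{Step 3: A single threshold}

\begin{lem}\label{lem:app}
Let $\alpha>d/p$, $h\in\bar B^\alpha_{p,q}$ and $0<\tau\le1/2$. There is a network $f$ with $\|f\|_\infty\le1$ and $\|f-h\|_\infty\lesssim\tau\log(1/\tau)$. It has height $O(\log(1/\tau))$, width $O(\tau^{-d/\alpha})$, and $O(\tau^{-d/\alpha}\log(1/\tau))$ nonzero parameters, each of magnitude $O(1)$.
\end{lem}

\begin{proof}
Decreasing $p$ enlarges the ball, so we may assume $d/\alpha<p<\infty$. Lemma~\ref{lem:dp} gives
\[
h(x)=\sum_{j\ge0}\sum_{k\in I_j}c_{jk}\,\psi(2^jx-k),\qquad|I_j|\lesssim2^{jd},\qquad\sum_{k}|c_{jk}|^p\lesssim2^{-j(\alpha p-d)}.
\]
The integer translates of $\psi$ are nonnegative and sum to one. Any subsum at level $j$ is therefore bounded by its largest coefficient in absolute value, which is $O(2^{-j(\alpha-d/p)})$. In particular, the series converges uniformly.

Keep exactly the terms with $|c_{jk}|>\tau$. The discarded terms sum to at most a constant times
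\[
\sum_{j\ge0}\min\{\tau,\,2^{-j(\alpha-d/p)}\}\lesssim\tau\log(1/\tau).
\]
The kept terms have $j\lesssim\log(1/\tau)$, and their number is at most a constant times
\[
\sum_{j\ge0}\min\{2^{jd},\,\tau^{-p}2^{-j(\alpha p-d)}\}\lesssim\tau^{-d/\alpha},
\]
because the two geometric sequences cross at $2^j=\tau^{-1/\alpha}$.

For each kept term, form $x-2^{-j}k$, double it $j$ times, and apply the network of Lemma~\ref{lem:spline} with $\eta=\tau^{1+d/\alpha}$. This branch has width $O(1)$, height $O(\log(1/\tau))$ and parameters of magnitude $O(1)$. Run the branches in parallel and add them with the weights $c_{jk}=O(1)$. The additional error is $O(\tau^{-d/\alpha}\eta)=O(\tau)$. Finally, clip to $[-1,1]$ by $t\mapsto\sigma(t+1)-\sigma(t-1)-1$. Since $|h|\le1$, clipping does not increase the error.
\end{proof}

\subsubsection*{Step 4: Substituting the network size}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
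By Lemma~\ref{lem:prop}, it suffices to bound every $\|Q_{k+1}-TQ_k\|_\mu$ by $\epsilon$. This is automatic if $\epsilon\ge2$. Otherwise the sample-size condition makes $n$, and hence $N$, larger than any prescribed constant.

Apply Lemma~\ref{lem:app} with $\tau=(C\log N/N)^{\alpha/d}$, where $C\ge1$. The height is $O(\log N)$ uniformly in $C$, and this fixes $c_0$. For a large enough constant $C$ there are at most $S/2$ nonzero parameters. Padding to height $L$ adds $O(\log N)$ more. The constraints $m$ and $B$ hold for large $N$, so the network lies in $\F$.

By Assumption~\ref{a:besov}, Lemma~\ref{lem:dp} thus applies with $\Delta\lesssim(\log N/N)^{\alpha/d}\log N$. In both cases $\log N\asymp\log n$, so Lemma~\ref{lem:net} gives $\log|\G|\lesssim N\log^2n$. Write $\zeta=d/\alpha<2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\sup_k\|Q_{k+1}-TQ_k\|_\mu^2\lesssim\Big(\frac{\log n}N\Big)^{2/\zeta}\log^2n+\frac{N\log^2n}n+\frac{\log(1/\delta)}n .
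\end{equation}

In case (a), $N\asymp n^\theta$ with
\[
\theta=\frac{\zeta(\zeta+2)}{2(\zeta^2+2\zeta+2)}=\frac{\zeta}{2(1+\zeta)}\Big(1+\frac{\zeta}{\zeta^2+2\zeta+2}\Big).
\]
The last factor lies strictly between $1$ and $2$. So both $2\theta/\zeta$ and $1-\theta$ strictly exceed $1/(1+\zeta)$, and the first two terms of \eqref{eq:rate} are $O(n^{-1/(1+\zeta)})$.

In case (b), these terms are $O(n^{-2/(2+\zeta)}\log^3n)$. Since $\zeta<2$, this is $O((n^{-1}\log^6n)^{2/(2+\zeta)})$.

In either case the condition on $n$ makes the bound \eqref{eq:rate} at most $\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thesis}]
The condition on $n$ implies that of case (a). For OPE, $2\gamma^{K/2}(1-\gamma)^{1/2}\le2\sqrt{\gamma(1-\gamma)}\le1$. For OPL, $\gamma^K\le\gamma^{1+K/2}(1-\gamma)^{-3/2}$ holds if $K\ge2$. It also holds if $K=1$ and $\gamma\ge1/3$, since then $(1-\gamma)^3\le\gamma$. Finally, $2/(1-\gamma)\le4\gamma/(1-\gamma)^2$ when $\gamma\ge1/3$. For smaller $\gamma$, apply the theorem with $\gamma\epsilon$ in place of $\epsilon$.
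\end{proof}

The next two remarks cover variants of the statement and are not used above.

\begin{rem}[Coverage of stationary policies only]\label{rem:stat}
Corollary~\ref{cor:thesis} remains true if Assumption~\ref{a:conc} is imposed only on stationary policies. For OPE, restrict $\|\cdot\|_*$ to the laws generated by $\pi$. For OPL, iterating \eqref{eq:point} gives, for any policy $\pi'$,
\[
\int|Q_K-Q^*|\,d\rho^{\pi'}\le\sum_{t<K}\gamma^t\int|Q_{K-t}-TQ_{K-t-1}|\,d\nu_t+2\gamma^K,
\]
where $(\nu_t)_{t\ge0}$ are the state-action laws of one time-dependent policy. We use the standard reduction of discounted occupancies to stationary policies. Let $\bar\pi$ be the conditional law of the action given the state under $\bar\nu=\sum_t\gamma^t\nu_t$. Then $\bar\nu=\rho^{\bar\pi}+\gamma\bar\nu P^{\bar\pi}$, so
\[
\gamma^t\nu_t\le\bar\nu=\sum_{i\ge0}\gamma^i\rho^{\bar\pi}(P^{\bar\pi})^i\le\frac{\kappa_\mu}{1-\gamma}\,\mu .
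\]
By Cauchy--Schwarz, the $t$-th term of the first sum is at most $\gamma^{t/2}\epsilon\sqrt{\kappa_\mu/(1-\gamma)}$. With \eqref{eq:greedy} this gives $\SubOpt(\pi_K)\le4\sqrt{\kappa_\mu}\,\epsilon\,(1-\gamma)^{-3/2}+4\gamma^K$. Now replace $\epsilon$ by $\gamma\epsilon$.
\end{rem}

\begin{rem}[Value of the learned policy]
The journal version measures OPL by $\E_\rho[V^*(s)-V^{\pi_K}(s)]$. By telescoping, this equals $\sum_t\gamma^t\,\E[V^*(s_t)-Q^*(s_t,\pi_K(s_t))]$ along a trajectory of $\pi_K$. Under Assumption~\ref{a:conc}, \eqref{eq:greedy} bounds it by $(1-\gamma)^{-1}$ times the OPL bound in \eqref{eq:main}.
\end{rem}

\section*{Technical Lemmas}

Let $\ell=\lfloor\alpha\rfloor+2$. The cardinal B-spline of degree $\ell$ and its tensor product are
\[
\varphi(t)=\frac1{\ell!}\sum_{i=0}^{\ell+1}(-1)^i\binom{\ell+1}i\sigma(t-i)^\ell,\qquad\psi(z)=\prod_{i=1}^d\varphi(z_i).
\]
The function $\varphi$ is nonnegative, it vanishes outside $(0,\ell+1)$, and its integer translates sum to one. Put $I_j=\{-\ell,\dots,2^j-1\}^d$. The following classical fact is the one result we quote.

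\begin{lem}[\textit{B-spline expansion}; {\citealp[Section 5]{dp}}]\label{lem:dp}
Every $h\in B^\alpha_{p,q}([0,1]^d)$ has an expansion $h(x)=\sum_{j\ge0}\sum_{k\in I_j}c_{jk}\psi(2^jx-k)$, convergent in $L^p$, with
\[
\|(c_{jk})_{k\in I_j}\|_{\ell^p}\lesssim2^{-j(\alpha-d/p)}\|h\|_{B^\alpha_{p,q}}\qquad\text{for all }j\ge0 .
\]
\end{lem}

\begin{lem}[\textit{One spline}]\label{lem:spline}
For $0<\eta\le1/2$, some network of width $O(1)$ and height $O(\log(1/\eta))$, with parameters of magnitude $O(1)$, is within $\eta$ of $\psi$ on all of $\mathbb R^d$.
\end{lem}

\begin{proof}
Clipping each $z_i$ to $[0,\ell+1]$ does not change $\psi(z)$. So $\psi$ is a fixed polynomial in bounded quantities that two layers compute exactly. By $4ab=|a+b|^2-|a-b|^2$ and rescaling, this polynomial can be evaluated with a fixed number of affine maps, absolute values, and squarings of numbers in $[0,1/2]$. Small errors in the squarings are magnified by at most a constant. It therefore suffices to approximate $t^2$ on $[0,1]$.

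The map $\Lambda(t)=2\sigma(t)-4\sigma(t-1/2)$ sends $[0,1]$ to itself, and there $4t(1-t)=\Lambda(t)+\Lambda(t)(1-\Lambda(t))$. Iterating this identity gives
\[
\Big|t^2-t+\sum_{i=1}^J4^{-i}\Lambda^{\circ i}(t)\Big|\le4^{-J}.
\]
A network of constant width and height $O(J)$ computes the approximant by carrying $\Lambda^{\circ i}(t)$ and the running sum. Take $J\asymp\log(1/\eta)$.
\end{proof}

\begin{lem}[\textit{Counting networks}]\label{lem:net}
Let $B\ge1$, $m\ge d$ and $w=B(m+1)$. Then $\F$ has a $1/n$-net $\G\subseteq\F$ in the supremum norm with $\log|\G|\lesssim S(L\log w+\log n)$.
\end{lem}

\begin{proof}
On the cube, the outputs of layer $l$ are bounded by $w^l$. Suppose two networks have parameters that differ by at most $\xi$ entrywise. The largest difference $D_l$ between their outputs at layer $l$ satisfies $D_l\le wD_{l-1}+\xi w^l$ with $D_0=0$, so $D_L\le\xi Lw^L$.

Take $\xi=1/(nLw^L)$ and cut $[-B,B]$ into at most $2B/\xi+1$ intervals of length at most $\xi$. Label a network by the positions of its nonzero parameters and the intervals containing them. There are at most $\big(1+L(m+1)^2(2B/\xi+1)\big)^S$ labels. Let $\G$ contain one member of $\F$ for each label that occurs.
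\end{proof}

\end{document}
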